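\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}

\title{Polynomial mixing of basic moves for contingency tables
with positive bounds and log-concave weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rapallo and Yoshida proved that the basic moves of the $2\times2$
minors connect all two-way tables with given margins and given
positive upper bounds on the cells. We ask whether the same
hypothesis makes the Diaconis--Sturmfels chain with these moves
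converge quickly, and we show that it does. For all margins, all
positive bounds, and every target distribution that is a product of
positive log-concave cell weights, the mixing time is at most a
polynomial in the number of cells, the largest bound, and the largest
ratio between consecutive weights. In particular this holds for the
uniform distribution. The degree of the polynomial is large. Examples
show that neither positivity nor log-concavity can be dropped, and
that the dependence on the bound and on the ratio cannot be made
polylogarithmic. The main tool is a reduction from bounded tables to
zero-one tables, obtained by conditioning repeatedly on the sum of two
independent samples.

\medskip\noindent
{\bf keywords}: Bounded tables, Markov subbasis, Spectral gap,
Log-concavity
\end{abstract}

\section{Introduction}

Exact tests for contingency tables are usually carried out with the
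Markov chain of Diaconis and Sturmfels \cite{DS}. The chain needs a
set of moves which connects the tables with the observed margins.
When the cell counts have upper bounds, a set that works for all
bounds is very large. Already for $I\times J$ tables it contains one
move for each cycle of the complete bipartite graph. Rapallo and
Yoshida \cite{RY} showed that the long cycles are needed only because
of structural zeros: if every bound is positive, the basic moves
suffice.

Connectivity alone does not justify discarding the other moves, since
the fiber could be held together by a few bottlenecks. The worry is a
real one. The bounds may be very unequal, and a cell with bound $1$
among cells with large bounds resembles a structural zero. With
structural zeros, basic moves can take exponential time even on
fibers that they connect \cite{DJM}. This leads to the question of
this paper. \emph{Are positive bounds enough for basic moves to mix
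rapidly?}

We prove that they are, for all margins and for every distribution
proportional to $\prod f_{ij}(x_{ij})$ with positive log-concave
$f_{ij}$. If $B$ is the largest bound, and consecutive values of each
$f_{ij}$ differ by a factor of at most $R$, then the spectral gap is
at least $(IJBR)^{-C}$ for an absolute constant $C$. The theorem
applies to
\begin{enumerate}
\item[(i)] the uniform distribution on the fiber,
\item[(ii)] the hypergeometric distribution conditioned on the bounds,
\item[(iii)] the conditional distribution of binomial counts in
logistic regression with row and column effects.
\end{enumerate}
In (i) and (ii) some or all of the cells may be unbounded, in which
case the sample size takes the place of $B$.

The closest earlier result is due to Fu, Qin and Wang \cite{FQW}.
They found the sharp worst-case gap for the uniform distribution when
all bounds equal $1$, proving a conjecture of Kannan, Tetali and
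Vempala \cite{KTV}, and they name integer-valued tables as a next
target. Our argument does not use their theorem, and in their case it
gives a much worse exponent. For unbounded tables, a heat-bath version
of the chain mixes rapidly when the number of rows is fixed
\cite{CDGJM}. Approximate counting of bounded tables was studied by
Cryan, Dyer and Randall \cite{CDR} and has recently been settled in
general \cite{OAI}, also with log-concave weights \cite{CL}. These
algorithms are built for the purpose and allow zero bounds, where
basic moves fail. To our knowledge they give no estimate for the chain
of basic moves on a bounded fiber.

Several ingredients of the proof are borrowed. We use inequalities for
Lorentzian polynomials \cite{BH}, applied to tables as in \cite{BLP}.
We use canonical paths defined by pairings, as in \cite{CDG}. The
mountain climbing lemma was brought to canonical paths in \cite{BRVV}
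and \cite{DJM}. Two of our steps are localization schemes in the sense
of \cite{CE}. Decompositions of pairs of tables, and the centrally
symmetric fibers which they produce, appear in the proof of
log-concavity in \cite{LMY}. The main new step is to iterate the
conditioning on a sum. Each round keeps at least one half of the
variance of any function, but at most one third of a moment which
detects differences of size two or more.

The paper is arranged as follows. Section \ref{recalls} fixes the
notation and collects the facts we need. Section \ref{reduction}
contains the reduction to zero-one tables. In Section \ref{large} we
bound the boundary of a set when neither the set nor its complement is
too small. In Section \ref{mixing} we remove this restriction, prove
the main theorem, and give examples and an open problem.

\section{Bounded tables, weights and basic moves}\label{recalls}

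We consider $I\times J$ tables with $I,J\ge2$ and $k=IJ$ cells. A cell
is denoted by $(i,j)$, or by a single index $h\in\{1,\dots,k\}$. We
write $|x|=\sum_h|x_h|$, and distances refer to this norm. Throughout,
the bounds $b_h$ are \emph{positive} integers, $B=\max_h b_h$, and
\[
\B=\{x\in\Z^k : 0\le x\le b\}.
\]
The fiber $\F$ is the set of tables in $\B$ with row sums $r$ and
column sums $c$. We assume that it has at least two elements. For rows
$u,v$, let $\F_{uv}$ be the set of tables in $\B$ with column sums $c$
and row sums $r+e_u-e_v$. Thus $\F_{uu}=\F$.

A sequence $g:\Z\to[0,\infty)$ is \emph{log-concave} if its support is
an interval and $g(n)^2\ge g(n-1)g(n+1)$ for all $n$. Products and
convolutions of finitely supported log-concave sequences are
log-concave.

\begin{definition}
A \emph{weight} is a function $f(x)=\prod_h f_h(x_h)$, not identically
zero on $\F$, where each $f_h$ is log-concave and vanishes outside
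$\{0,\dots,b_h\}$. For $R\ge1$, the weight is \emph{$R$-regular} if
each $f_h$ is positive on $\{0,\dots,b_h\}$ and
\[
R^{-1}\le f_h(n+1)/f_h(n)\le R\qquad(0\le n<b_h).
\]
\end{definition}

Given a weight $f$, put
\[
Z(f)=\sum_{x\in\F}f(x),\qquad Z_{uv}(f)=\sum_{x\in\F_{uv}}f(x),\qquad
\rho(u,v)=\frac{Z_{uv}(f)}{Z(f)}.
\]
We define $\sigma(x)=f(x)/Z(f)$ for every $x\in\B$. The restriction of
$\sigma$ to $\F$ is the target distribution. If $f$ is $R$-regular,
then
\begin{equation}\label{lip}
\sigma(x)\le R^{|x-y|}\sigma(y)\qquad(x,y\in\B).
\end{equation}

A \emph{loop} of degree $d$ is a table with entries $+1$ and $-1$
alternating along a cycle of length $2d$ of the complete bipartite
graph on rows and columns, and with zeros elsewhere. The \emph{basic
moves} are the loops of degree $2$. Counting both signs, there are
$2\binom I2\binom J2\le k^2/2$ of them. The \emph{basic chain} at
$x\in\F$ picks a basic move $m$ uniformly. If $x+m\in\F$, it goes to
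$x+m$ with probability $\min\{1,\sigma(x+m)/\sigma(x)\}$. In all other
cases it stays at $x$. Its spectral gap is $\gamma=1-\lambda_2$, where
$\lambda_2$ is the second largest eigenvalue. For $A\subset\F$ we set
\[
\partial A=\{x\in A : x+m\in\F\setminus A\text{ for some basic move }m\}.
\]
This set does not depend on the weight.

We need the connectivity theorem of \cite{RY} with a count of the
steps. The classical chord argument for zero-one matrices provides it.

\begin{proposition}\label{short}
Distinct tables $x,y\in\F$ are joined inside $\F$ by at most
$|x-y|/2-1$ basic moves.
\end{proposition}

\begin{proof}
The difference $y-x$ is a sum of loops without cancellation, and
adding these loops to $x$ one at a time stays in $\F$. So it is enough
to show that $d-1$ moves suffice when $y-x$ is a loop of degree $d$.
This is clear for $d=2$. For $d\ge3$ the cycle has a chord $h$, which
splits the loop as $m_1+m_2$. Here $m_1,m_2$ are loops of degrees
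$d_1,d_2<d$ with $d_1+d_2=d+1$. Their supports meet only in $h$, where
they take the values $+1$ and $-1$. Since $b_h\ge1$, one of $x+m_1$
and $x+m_2$ lies in $\F$. By induction $(d_1-1)+(d_2-1)=d-1$ moves
suffice.
\end{proof}

Next we recall a theorem of Br\"and\'en and Huh \cite{BH}; see also
\cite[Propositions 4.2 and 4.6]{BLP}. Let
$\sum_\alpha C_\alpha\zeta^\alpha$ be a product of forms
$\sum_n g(n)\zeta_i^n\zeta_j^{d-n}$, where $i\ne j$ and $g$ is
log-concave with support in $\{0,\dots,d\}$. Then
$\sum_\alpha C_\alpha\zeta^\alpha/\alpha!$ is Lorentzian. We use two
consequences.
\begin{itemize}
\item The support of $C$ is M-convex. In particular it has no gaps
along a line with direction $e_i-e_j$.
\item For $\alpha\ge0$, the matrix $H_{ij}=C_{\alpha+e_i+e_j}$ has at
most one positive eigenvalue.
\end{itemize}

\begin{proposition}\label{lor}
Let $f$ be a weight and let $X$ have distribution $\sigma$ on $\F$.
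\begin{enumerate}
\item[(a)] The law of each entry $X_h$ is log-concave.
\item[(b)] $\rho(u,v)\rho(v,u)\le1$ for all rows $u,v$.
\item[(c)] $\rho(u,v)\rho(v,w)\le2\rho(u,w)$ for distinct rows $u,v,w$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $H$ as above and distinct indices $u,v,w$ we have
\begin{equation}\label{hess}
H_{uu}H_{vv}\le H_{uv}^2,\qquad H_{vv}H_{uw}\le2H_{uv}H_{vw}.
\end{equation}
Indeed, we may assume $H_{vv}>0$. The Schur complement of $H_{vv}$ is
then negative semidefinite. Its diagonal gives the first inequality.
Its $2\times2$ minors give
\[
(H_{vv}H_{uw}-H_{uv}H_{vw})^2\le
(H_{uv}^2-H_{uu}H_{vv})(H_{vw}^2-H_{vv}H_{ww})\le H_{uv}^2H_{vw}^2,
\]
and hence the second. If $\alpha$ has a negative entry, then
\eqref{hess} still holds, because both left sides vanish.

Now consider
\[
\prod_{i,j}\ \sum_n f_{ij}(n)\,\zeta_i^{\,n}\,\zeta_{I+j}^{\,b_{ij}-n}.
\]
Let $\beta_i=r_i$ and $\beta_{I+j}=\sum_i b_{ij}-c_j$. Then
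$Z_{uv}(f)=C_{\beta+e_u-e_v}$. Part (b) is the first inequality of
\eqref{hess} for $\alpha=\beta-e_u-e_v$. Part (c) is the second for
$\alpha=\beta-e_v-e_w$.

Finally, $\PP(X_{ij}=n)$ is proportional to $f_{ij}(n)$ times the
coefficient at $\beta-ne_i-(b_{ij}-n)e_{I+j}$ of the product with the
factor $(i,j)$ omitted. As $n$ varies these coefficients have no gaps,
and they are log-concave by \eqref{hess}. This proves (a).
\end{proof}

\section{From bounded tables to zero-one tables}\label{reduction}

Canonical path arguments exchange cycles between two independent
tables. For zero-one tables such an exchange preserves the joint
distribution. For larger bounds the difficulty comes from cells where
the two tables differ by $2$ or more. In this section we replace the
independent pair by a dependent one which rarely has such cells.

In what follows $S$ ranges over the integer tables with $0\le S\le2b$
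and margins $2r,2c$. We write
\[
Q_S=\{z\in\Z^k:\lfloor S/2\rfloor\le z\le\lceil S/2\rceil\}\subset\B .
\]
Two tables $x,x'\in\F$ differ by at most $1$ in every cell if and only
if $x\in Q_{x+x'}$. For $A\subset\F$ let
\[
n_S(A)=\#\{x\in A\cap Q_S: S-x\notin A\}.
\]

\begin{theorem}\label{red}
Let $f$ be a weight and let $T\ge1$ be an integer. There are numbers
$\omega(S)\ge0$ such that, for all rows $u,v$ and all $z\in\F_{uv}$,
\begin{equation}\label{load}
\sum_{S:\,z\in Q_S}\omega(S)\le\sigma(z)\,\rho(v,u),
\end{equation}
and, for all $A\subset\F$,
\begin{equation}\label{cross}
\sum_S\omega(S)\,n_S(A)\ge
2^{-T}\sigma(A)\,\sigma(\F\setminus A)-kB^4\,3^{-T}.
\end{equation}
\end{theorem}

\begin{proof}
We define random weights $f^0=f,f^1,\dots,f^T$, with distributions
$\sigma_0=\sigma,\sigma_1,\dots,\sigma_T$ on $\F$. Given $f^t$, draw
$X^t$ and $\tilde X^t$ independently from $\sigma_t$ and put
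\[
S^t=X^t+\tilde X^t,\qquad f^{t+1}(x)=f^t(x)\,f^t(S^t-x).
\]
This is again a weight, and $\sigma_{t+1}$ is the conditional law of
$X^t$ given $f^t$ and $S^t$. Given $f^t$, the probability of the
observed value of $S^t$ is $Z(f^{t+1})/Z(f^t)^2$.

The reflection $x\mapsto S^t-x$ preserves $f^{t+1}$. On the support of
$f^{t+1}$ it exchanges $\F_{uv}$ and $\F_{vu}$, so that
$Z_{uv}(f^{t+1})=Z_{vu}(f^{t+1})$. Proposition \ref{lor}(b) therefore
gives
\begin{equation}\label{sym}
Z_{vu}(f^t)\le Z(f^t)\qquad(t\ge1).
\end{equation}

We set
\[
\omega(S)=\E\left[\frac{f^T(z)\,f^T(S-z)}{Z(f^T)^2}\right]
\qquad(z\in Q_S).
\]
This does not depend on the choice of $z\in Q_S$, because the
unordered pair $\{z_h,S_h-z_h\}$ does not.

\medskip\noindent\emph{Step 1: proof of \eqref{load}.}
Fix $z\in\F_{uv}$ and let
\[
V_t=\E\left[\sum_S\frac{f^t(z)\,f^t(S-z)}{Z(f^t)^2}\right]
=\E\left[\frac{f^t(z)\,Z_{vu}(f^t)}{Z(f^t)^2}\right].
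\]
By \eqref{sym}, $V_{t+1}\le\E[f^{t+1}(z)/Z(f^{t+1})]$. Compute the
last expectation by conditioning on $f^t$ and summing over the
possible values of $S^t$. The factor $Z(f^{t+1})$ cancels, and we are
left with some of the terms which define $V_t$. Hence
$V_{t+1}\le V_t$. The left side of \eqref{load} is at most $V_T$, and
$V_0=\sigma(z)\rho(v,u)$.

\medskip\noindent\emph{Step 2: a round keeps half of the variance.}
Let $g$ be the indicator of $A$, and condition on $f^t$. By symmetry,
\[
\E[g(X^t)\mid S^t]
=\E\left[\tfrac12\bigl(g(X^t)+g(\tilde X^t)\bigr)\,\Big|\,S^t\right].
\]
The variance of the right side is at most $\frac12\Var_{\sigma_t}(g)$.
By the law of total variance,
$\E\Var_{\sigma_{t+1}}(g)\ge\frac12\Var_{\sigma_t}(g)$. Thus
\begin{equation}\label{half}
\PP(X^T\in A,\ \tilde X^T\notin A)=\E\Var_{\sigma_T}(g)
\ge2^{-T}\sigma(A)\,\sigma(\F\setminus A).
\end{equation}

\medskip\noindent\emph{Step 3: large differences decay faster.}
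Fix a cell $h$, and put $D_t=X^t_h-\tilde X^t_h$ and
$\psi(n)=n^4-n^2$. We claim that
\begin{equation}\label{third}
\E\,\psi(D_{t+1})\le\tfrac13\,\E\,\psi(D_t).
\end{equation}
Condition on $f^t$ and $S^t$. Let $\mu$ be the conditional law of
$D_t=2X^t_h-S^t_h$, with second and fourth moments $\mu_2,\mu_4$. It
is carried by $2\Z$ or by $2\Z+1$. It is symmetric, and it is
log-concave on that progression by Proposition \ref{lor}(a) applied to
$f^{t+1}$. Hence it is a mixture of uniform laws on sets
$\{-(n-1),-(n-3),\dots,n-1\}$.

Such a uniform law has second moment $(n^2-1)/3$ and fourth moment
$(n^2-1)(3n^2-7)/15$. For it,
\[
\mu_2^2-\mu_2=\frac{(n^2-1)(n^2-4)}{9},\qquad
\mu_4-\mu_2=\frac{(n^2-1)(n^2-4)}{5}.
\]
The function $y\mapsto y^2-y$ is convex, so every mixture satisfies
$\mu_2^2-\mu_2\le\frac59(\mu_4-\mu_2)$.

Under our conditioning, $D_{t+1}=(U-U')/2$, where
$U=2X^{t+1}_h-S^t_h$ and $U'=2\tilde X^{t+1}_h-S^t_h$ are independent
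with law $\mu$. The conditional mean of $\psi(D_{t+1})$ is therefore
\[
\frac{\mu_4+3\mu_2^2}{8}-\frac{\mu_2}{2}
=\frac{\mu_4-\mu_2}{8}+\frac{3(\mu_2^2-\mu_2)}{8}
\le\frac{\mu_4-\mu_2}{3}.
\]
This proves \eqref{third}.

\medskip
On the integers $\psi\ge0$, and $\psi(n)\ge1$ when $|n|\ge2$. Also
$\psi(D_0)\le B^4$. By \eqref{third}, the probability that $X^T$ and
$\tilde X^T$ differ by $2$ or more in some cell is at most
$kB^43^{-T}$. For $x\in\F\cap Q_S$ we have
$\PP(X^T=x,\ \tilde X^T=S-x)=\omega(S)$. So \eqref{cross} follows from
\eqref{half}.
\end{proof}

\section{The boundary of a large set}\label{large}

We now route the pairs counted in \eqref{cross} along basic moves. For
this we need the mountain climbing lemma (see \cite{DJM}), in the
following form.

\begin{proposition}\label{mountain}
Let $\eta:\mathbb R\to\mathbb R$ have integer period $\ell\ge2$ and be
linear between consecutive integers. Suppose that
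$\eta(0),\dots,\eta(\ell-1)$ are distinct, with minimum $\eta(0)$ and
maximum $\eta(n)$. Then there is a finite sequence of points $(s,t)$
of $[n-\ell,0]\times[0,n]$, going from $(0,0)$ to $(n-\ell,n)$, such
that $\eta(s)=\eta(t)$ at each point and consecutive points lie in a
common closed unit square of the integer grid.
\end{proposition}

\begin{proof}
In each unit square of the rectangle, the equation $\eta(s)=\eta(t)$
is that of a line which is neither horizontal nor vertical. The only
solutions at lattice points or on the border of the rectangle are
$(0,0)$ and $(n-\ell,n)$. Each of them is an end of exactly one
segment of solutions. Every other solution on a grid line is an end of
exactly two segments. So the segments starting from $(0,0)$ form a
path to $(n-\ell,n)$.
\end{proof}

\begin{theorem}\label{big}
Let $f$ be an $R$-regular weight and let $N\ge\max\{2k+1,B,R\}$. If
$A\subset\F$ and $\sigma(A)\,\sigma(\F\setminus A)\ge1/N$, then
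\[
\sigma(\partial A)\ge N^{-68}.
\]
\end{theorem}

\begin{proof}
Let $T$ be the least integer with $(3/2)^T\ge N^7$, take $\omega$ from
Theorem \ref{red}, and put $K=N^{20}$.

\medskip\noindent\emph{Step 1: ordering the rows.}
By Proposition \ref{lor}(b) and (c), the relation $\rho(u,v)>2$ is a
strict partial order on the rows. We may thus number the rows so that
\begin{equation}\label{ties}
\rho(v,u)\le2\quad\text{whenever }v\ge u.
\end{equation}
Given $S$, define
\[
L_h=\min\{\lfloor S_h/2\rfloor,\ b_h-1\},\qquad
p_u=r_u-\sum_jL_{uj}.
\]
Because the bounds are positive,
\begin{equation}\label{window}
Q_S\subset L+\{0,1\}^k\subset\B .
\end{equation}
For $x\in\F\cap Q_S$, the zero-one table $x-L$ has row sums $p$. Write
$v\succeq u$ if $(p_v,v)\ge(p_u,u)$ in the lexicographic order. Call
$S$ \emph{good} if $\rho(v,u)\le K$ whenever $v\succeq u$, and
\emph{bad} otherwise.

Suppose that $S$ is bad. By \eqref{ties} there are rows with $p_v>p_u$
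and $\rho(v,u)>K$. For every $x\in\F\cap Q_S$, some column $j$ of
$x-L$ has a one in row $v$ and a zero in row $u$. Hence $x$ belongs to
\[
\mathcal E=\{x\in\F:\ x_{vj}>0,\ x_{uj}<b_{uj},\ \rho(v,u)>K
\text{ for some }u,v,j\}.
\]
For fixed $u,v,j$, moving a unit from $(v,j)$ to $(u,j)$ sends these
tables injectively into $\F_{uv}$. By \eqref{lip} and Proposition
\ref{lor}(b), their total probability is at most
$R^2\rho(u,v)\le R^2/K$. Using \eqref{load} with $u=v$, we obtain
\begin{equation}\label{bad}
\sum_{S\text{ bad}}\omega(S)\,n_S(A)\le\sigma(\mathcal E)\le I^2JR^2/K.
\end{equation}

Let $W$ be the set of tables which are within distance $14$ of
$\partial A$ and belong to some $\F_{uv}$ with $\rho(v,u)\le K$. In
Steps 2--4 we show that
\begin{equation}\label{good}
n_S(A)\le2k^4\,\#(W\cap Q_S)\qquad\text{for every good }S.
\end{equation}

\medskip\noindent\emph{Step 2: circuits.}
Fix a good $S$, and call a cell $h$ \emph{odd} if $S_h$ is odd. A
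table $z\in Q_S$ is described by the signs $2z_h-S_h=\pm1$ of the odd
cells. To \emph{flip} an odd cell is to change its sign.

A \emph{pairing} $\varphi$ divides the odd cells of each row, and also
those of each column, into pairs. Following row pairs and column pairs
alternately splits the odd cells into \emph{circuits}. We list them in
an order depending only on $\varphi$. The pairing is
\emph{alternating} for $x$ if each pair has opposite signs in $x$.
If $x\in\F\cap Q_S$, then $2x-S$ has zero margins. So $x$ has exactly
$M=\prod d!$ alternating pairings, where the product runs over rows
and columns and $2d$ is the number of odd cells in each.

Take $x\in A\cap Q_S$ with $S-x\notin A$, and a pairing $\varphi$
alternating for $x$. There are $M\,n_S(A)$ choices of $(x,\varphi)$.
Flipping the circuits one after another leads from $x$ to $S-x$ inside
$\F\cap Q_S$, and $\varphi$ stays alternating. Let $\Gamma$ be the
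first circuit whose flip leaves $A$, and let $x'\in A$ be the table
just before that flip.

\medskip\noindent\emph{Step 3: crossing one circuit.}
Call the row pairs of $\Gamma$ \emph{visits} and its column pairs
\emph{links}. Index the visits cyclically by the integers modulo
$\ell$. Let $u_i$ be the row of visit $i$, and let link $i$ join visits
$i$ and $i+1$. Choose the direction so that flipping link $i$ in $x'$
moves a unit from row $u_i$ to row $u_{i+1}$.

Give the visits distinct heights $\eta(i)$ such that
$\eta(i)\ge\eta(i')$ implies $u_i\succeq u_{i'}$. Let visit $0$ be the
lowest, and visit $n$, with $0<n<\ell$, the highest. For integers
$n-\ell\le s\le0\le t\le n$, let $x'[s,t]$ be obtained from $x'$ by
flipping links $s,\dots,t-1$. Then
\[
x'[s,t]\in Q_S\cap\F_{u_tu_s}.
\]
The table $x'[0,0]=x'$ lies in $A$, and $x'[n-\ell,n]$ lies in
$\F\setminus A$. The tables at any two corners of a unit square are at
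distance at most $4$.

Extend $\eta$ linearly and take the sequence of Proposition
\ref{mountain}. For a real number $s$, let $s^-$ and $s^+$ be the
elements of $\{\lfloor s\rfloor,\lceil s\rceil\}$ with the smaller and
the larger height. At every point $(s,t)$ of the sequence,
\begin{equation}\label{round}
u_{t^+}\succeq u_{s^-}\qquad\text{and}\qquad u_{s^+}\succeq u_{t^-}.
\end{equation}

We use the first relation to turn $x'[s^-,t^+]$ into a table
$y(s,t)\in\F$. If $u_{t^+}=u_{s^-}$, we leave it as it is. Otherwise,
in the zero-one table $x'[s^-,t^+]-L$, row $u_{t^+}$ has a larger sum
than row $u_{s^-}$. Some column therefore has a one in the former row
and a zero in the latter, and we exchange these two entries. The result
has margins $r,c$, and it respects the bounds by \eqref{window}. In
both cases $y(s,t)$ is within distance $2$ of $x'[s^-,t^+]$.

The first table $y(s,t)$ is in $A$ and the last one is not. Choose the
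first point $(s,t)$ such that the table at the next point is outside
$A$. These two tables are at distance at most $8$. By Proposition
\ref{short} they are joined by at most three basic moves, so $y(s,t)$
is within distance $8$ of $\partial A$.

Now round in the opposite way and put
\[
z=x'[s^+,t^-].
\]
Then $|z-y(s,t)|\le6$. Moreover $z\in\F_{uv}$ with $u=u_{t^-}$ and
$v=u_{s^+}$. Since $S$ is good, the second relation in \eqref{round}
gives $\rho(v,u)\le K$. Hence $z\in W\cap Q_S$. We \emph{mark} the
visits $s^+$ and $t^-$, which may coincide.

\medskip\noindent\emph{Step 4: counting.}
Fix $z$. We bound the number of $(x,\varphi)$ which produce it. Each
marked visit is a pair of cells, so there are at most $k^4$ choices
for the marks. Every unmarked pair of $\varphi$ has opposite signs in
$z$. This leaves at most $M$ choices for $\varphi$.

The pairing and the marks determine $\Gamma$. The table $x'$ is
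obtained from $z$ by flipping one of the two arcs of $\Gamma$ between
the marks; if the marks coincide, the two arcs are the empty set and
all of $\Gamma$. Finally, $x$ is obtained from $x'$ by flipping the
circuits which precede $\Gamma$. So at most $2k^4M$ choices of
$(x,\varphi)$ produce $z$. This proves \eqref{good}.

\medskip\noindent\emph{Step 5: conclusion.}
A ball of radius $14$ in $\Z^k$ has at most $(2k+1)^{14}$ points. By
\eqref{good}, \eqref{load} and \eqref{lip},
\begin{align*}
\sum_{S\text{ good}}\omega(S)\,n_S(A)
&\le2k^4K\sum_{z\in W}\sigma(z)\\
&\le2k^4K(2k+1)^{14}R^{14}\sigma(\partial A)
\le\tfrac18N^{52}\sigma(\partial A).
\end{align*}
On the other hand $(3/2)^T\ge N^7\ge4kB^4N$, and
$2^T\le2(9/4)^{T-1}\le N^{15}$. So the right side of \eqref{cross} is
at least $\frac34\,2^{-T}/N\ge\frac34N^{-16}$. The right side of
\eqref{bad} is at most $\frac18N^{-16}$. Hence the sum over good $S$
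is at least $\frac58N^{-16}$, and the theorem follows.
\end{proof}

\section{Mixing of basic moves with positive bounds}\label{mixing}

We can now state the main result. The \emph{lazy} basic chain stays
put with probability $1/2$ and otherwise takes a step of the basic
chain.

\begin{theorem}\label{main}
Consider $I\times J$ tables with fixed row and column sums and with
positive cell bounds, each at most $B$. Let the target distribution be
given by an $R$-regular log-concave weight, and put $N=IJBR$. Then the
basic chain has spectral gap
\[
\gamma\ge N^{-1000}.
\]
From any starting table, the lazy basic chain is within total
variation distance $\varepsilon$ of the target after
$2N^{1000}(N+\log(1/\varepsilon))$ steps.
\end{theorem}

For the proof we must extend Theorem \ref{big} to sets of arbitrarily
small probability. We observe a random table through noise, one cell
at a time, until the set becomes large for the posterior distribution.
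The noise is chosen so that the posterior remains regular.

\begin{proposition}\label{small}
Under the hypotheses of Theorem \ref{main}, every $A\subset\F$ with
$\sigma(A)\le1/2$ satisfies
\[
\sigma(\partial A)\ge\frac{\sigma(A)}{75\,kB^2N^{476}}.
\]
\end{proposition}

\begin{proof}
Let $q=1/(8kR)$, and draw $X$ from $\sigma$. Let $\xi_1,\dots,\xi_k$
be independent of $X$ and of each other, with
$\PP(\xi_h=n)=\frac{1-q}{1+q}\,q^{|n|}$ for $n\in\Z$. Let $Y_h$ be the
point of $\{0,\dots,b_h\}$ nearest to $X_h+\xi_h$. Then
\begin{equation}\label{noise}
\PP(Y_h=n\mid X)=\kappa_h(n)\,q^{|n-X_h|}\qquad(0\le n\le b_h),
\end{equation}
where $\kappa_h(n)$ is $\frac1{1+q}$ for $n\in\{0,b_h\}$ and
$\frac{1-q}{1+q}$ otherwise.

Let $\nu_t$ be the conditional law of $X$ given $Y_1,\dots,Y_t$, and
put $a_t=\nu_t(A)$. The distribution $\nu_t$ comes from the weight
$f(x)\prod_{h\le t}q^{|Y_h-x_h|}$, which is $8kR^2$-regular. Let $G_t$
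be the event that $q^2/2\le a_t\le7/8$. Since $N\ge4$, on $G_t$ we
have
\[
a_t(1-a_t)\ge q^2/16=(1024\,k^2R^2)^{-1}\ge N^{-7}.
\]
Theorem \ref{big}, with $N^7$ in place of $N$, gives
$\nu_t(\partial A)\ge N^{-476}$ on $G_t$. As
$\E\,\nu_t(\partial A)=\sigma(\partial A)$, it follows that
\begin{equation}\label{Gt}
\PP(G_t)\le N^{476}\sigma(\partial A).
\end{equation}

\medskip\noindent\emph{The final value.}
Whatever the value of $X$, the event $Y=X$ has conditional probability
at least $(1-2q)^k\ge3/4$. If $Y=x\in\F$, then \eqref{lip} gives
\[
\nu_k(x)\ge\Bigl(\sum_{y\in\Z^k}(Rq)^{|y-x|}\Bigr)^{-1}
=\Bigl(\frac{1-Rq}{1+Rq}\Bigr)^k\ge\frac34 .
\]
Therefore
\begin{equation}\label{end}
\PP(a_k\ge3/4)\ge\tfrac34\,\sigma(A).
\end{equation}

\medskip\noindent\emph{One observation.}
The sequence $a_t$ may jump over the interval which defines $G_t$. We
show that this costs only a polynomial factor. Condition on values of
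$Y_1,\dots,Y_{t-1}$ for which $a_{t-1}<3/4$. For $0\le n\le b_t$, let
$\pi(n)$ be the conditional probability that $Y_t=n$, and let $a(n)$
be the resulting value of $a_t$. By Bayes' formula and \eqref{noise},
\begin{equation}\label{step}
a(n\pm1)\ge q^2a(n).
\end{equation}
The sequence $\pi(n)/\kappa_t(n)$ agrees on $\{0,\dots,b_t\}$ with the
convolution of the law of $X_t$ under $\nu_{t-1}$ and the sequence
$q^{|n|}$, $|n|\le B$. By Proposition \ref{lor}(a) it is log-concave.
Hence, whenever $n^*$ lies between $n$ and $n'$,
\begin{equation}\label{uni}
\pi(n^*)\ge\tfrac12\min\{\pi(n),\pi(n')\}.
\end{equation}

We have $\sum_n\pi(n)a(n)=a_{t-1}<3/4$. So the values with
$a(n)\le7/8$ have total probability at least $1/7$. Fix one of them,
$n'$, with $\pi(n')\ge1/(7(B+1))$. Given any $n$ with $a(n)\ge3/4$,
walk from $n$ to $n'$ and stop at the first value $n^*$, possibly $n$
itself, with $a(n^*)\le7/8$. By \eqref{step}, $a(n^*)\ge q^2/2$, so
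$G_t$ occurs if $Y_t=n^*$. By \eqref{uni},
$\pi(n^*)\ge\pi(n)/(14(B+1))$. Summing over $n$ and then averaging
over the conditioning, we get
\begin{equation}\label{jump}
\PP(a_{t-1}<3/4\le a_t)\le14(B+1)^2\,\PP(G_t).
\end{equation}

Since $a_0\le1/2$, the event in \eqref{end} implies the event on the
left of \eqref{jump} for some $t$. Together with \eqref{Gt} this gives
\[
\tfrac34\,\sigma(A)\le14(B+1)^2\,k\,N^{476}\sigma(\partial A),
\]
and the claim follows from $B+1\le2B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
From a table of $\partial A$, the basic chain leaves $A$ with
probability at least $2/(k^2R^4)$. By Proposition \ref{small} its
conductance satisfies
\[
\Phi\ge\frac{2}{75\,k^3B^2R^4N^{476}}\ge\frac1{38\,N^{480}}.
\]
The inequality $\gamma\ge\Phi^2/2$ for reversible chains \cite{SJ}
gives $\gamma\ge N^{-966}$, because $N\ge4$.

The lazy chain has nonnegative eigenvalues and gap $\gamma/2$. It is
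therefore within $\varepsilon$ of $\sigma$ after
$(2/\gamma)\log(1/(\varepsilon\sigma_{\min}))$ steps
\cite[Chapter 12]{LP}, where $\sigma_{\min}$ is the least probability
of a table in $\F$. By \eqref{lip},
$1/\sigma_{\min}\le(B+1)^kR^{kB}\le e^N$.
\end{proof}

\begin{corollary}
Consider two-way tables with given margins and sample size $n\ge1$, in
which each cell is either unbounded or has a positive bound. For the
uniform distribution, and for the distribution proportional to
$\prod_h1/x_h!$, the lazy basic chain mixes in time polynomial in
$I,J,n$ and $\log(1/\varepsilon)$. If all cells are bounded, then for
the distribution proportional to $\prod_h\binom{b_h}{x_h}$ it mixes in
time polynomial in $I,J,B$ and $\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
In the first two cases, replace each bound, finite or not, by its
minimum with $n$. This changes neither the fiber nor the chain. The
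three weights are log-concave, and they are regular with $R=1$, $R=n$
and $R=B$, respectively.
\end{proof}

The following examples show the role of each hypothesis and parameter
of Theorem \ref{main}. We use the standard bound $\gamma\le2\Phi$.

\begin{example}
Take uniform $3\times3$ tables with all margins $B$, bound $1$ on the
diagonal and bound $B$ elsewhere. A table is determined by its diagonal
and by $x_{12}$, and there are $B+1$ tables with zero diagonal. So each
value of $x_{12}$ has probability at most $8/(B+1)$, and the variance
of $x_{12}$ is of order $B^2$. Every $2\times2$ minor meets the
diagonal, so an update of one minor changes $x_{12}$ by at most $1$.
Hence $\gamma=O(B^{-2})$, even for the chain which resamples a whole
minor at each step. No bound polynomial in $\log B$ is possible.
\end{example}

\begin{example}
Take $3\times3$ tables with all bounds and margins equal to $1$. Let
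$f_h(0)=1$, and let $f_h(1)$ be $1$ on the diagonal and $R$ elsewhere.
The two tables with zero diagonal have weight $R^3$ and their
neighbors have weight $R^2$. Hence $\gamma\le2/R$.

Next take $2\times2$ tables with all bounds and margins equal to an
even number $B$, and with probabilities proportional to
$2^{|x_{11}-B/2|}$. Consecutive weights differ by a factor $2$, but
they are not log-concave. The set $\{x_{11}<B/2\}$ shows that
$\gamma\le2^{1-B/2}$.
\end{example}

\begin{example}\label{zeros}
Blumberg and Matthews found $(2m-1)\times(2m-1)$ tables with all
margins $1$ and with structural zeros, whose fiber has $2^m-1$
elements and is connected by basic moves; see \cite[Section 2.3]{DJM}.
The fiber consists of two halves which communicate through a single
table, and the gap for the uniform distribution is exponentially small
in $m$. Thus positivity of the bounds cannot be replaced by
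connectivity of the fiber.
\end{example}

In view of Example \ref{zeros}, the following remains to be
understood.

\begin{problem}
For which families of patterns of structural zeros does the basic
chain for the uniform distribution mix in time polynomial in $I,J,B$,
for all margins and all positive bounds on the remaining cells? In
particular, does it do so for triangular tables?
\end{problem}

\section{Discussions}

Positive bounds were known to make the basic moves a Markov subbasis
for two-way tables. Theorem \ref{main} shows that, for regular
log-concave weights, they also give convergence in polynomial time,
with no condition on the margins or on the relative sizes of the
bounds. The exponent has not been optimized, and it is far too large
to suggest a run length in practice. The sharp bound of \cite{FQW} for
zero-one tables suggests that the true exponent is small.

The geometric use of positivity is confined to the chord in
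Proposition \ref{short} and to the inclusion \eqref{window}. Theorem
\ref{red} does not need it, since a weight may confine a cell to the
value $0$. The reduction to zero-one tables is therefore available for
incomplete tables as well. What is missing there is an order on the
rows for which the defects of Section \ref{large} can be repaired
locally.

\begin{thebibliography}{99}

\bibitem{BRVV} N.~Bhatnagar, D.~Randall, V.~V.~Vazirani and E.~Vigoda.
Random bichromatic matchings. \emph{Algorithmica} 50 (2008).

\bibitem{BH} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials.
\emph{Ann. of Math.} 192 (2020), 821--891.

\bibitem{BLP} P.~Br\"and\'en, J.~Leake and I.~Pak. Lower bounds for
contingency tables via Lorentzian polynomials. arXiv:2008.05907.

\bibitem{CL} X.~Chen and K.~Liu. An FPRAS for counting common bases of
two matroids. arXiv:2610.06724.

\bibitem{CE} Y.~Chen and R.~Eldan. Localization schemes: a framework
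for proving mixing bounds for Markov chains. \emph{Proc. FOCS} (2022).

\bibitem{CDG} C.~Cooper, M.~Dyer and C.~Greenhill. Sampling regular
graphs and a peer-to-peer network. \emph{Combin. Probab. Comput.} 16
(2007), 557--593.

\bibitem{CDGJM} M.~Cryan, M.~Dyer, L.~A.~Goldberg, M.~Jerrum and
R.~Martin. Rapidly mixing Markov chains for sampling contingency
tables with a constant number of rows. \emph{SIAM J. Comput.} 36
(2006), 247--278.

\bibitem{CDR} M.~Cryan, M.~Dyer and D.~Randall. Approximately counting
integral flows and cell-bounded contingency tables. \emph{SIAM J.
Comput.} 39 (2010), 2683--2703.

\bibitem{DS} P.~Diaconis and B.~Sturmfels. Algebraic algorithms for
sampling from conditional distributions. \emph{Ann. Statist.} 26
(1998), 363--397.

\bibitem{DJM} M.~Dyer, M.~Jerrum and H.~M\"uller. On the switch Markov
chain for perfect matchings. \emph{J. ACM} 64 (2017).
arXiv:1501.07725.

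\bibitem{FQW} W.~Fu, Q.~Qin and G.~Wang. Spectral gap for the binary
fixed-margin swap chain. arXiv:2606.22636.

\bibitem{KTV} R.~Kannan, P.~Tetali and S.~Vempala. Simple Markov-chain
algorithms for generating bipartite graphs and tournaments.
\emph{Random Structures Algorithms} 14 (1999), 293--308.

\bibitem{LMY} J.~Leake and M.~Mohammadi Yekta. Log-concavity and
approximate counting for totally unimodular polytopes.
arXiv:2609.39917.

\bibitem{LP} D.~A.~Levin and Y.~Peres. \emph{Markov Chains and Mixing
Times}, 2nd ed. American Mathematical Society, 2017.

\bibitem{OAI} OpenAI. An FPRAS for cell-bounded contingency tables.
Preprint, September 2026, \texttt{github.com/openai/math}.

\bibitem{RY} F.~Rapallo and R.~Yoshida. Markov bases and subbases for
bounded contingency tables. \emph{Ann. Inst. Statist. Math.} 62
(2010). arXiv:0905.4841.

\bibitem{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform
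generation and rapidly mixing Markov chains. \emph{Inform. and
Comput.} 82 (1989), 93--133.

\end{thebibliography}

\end{document}
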